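\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\LB}{\mathcal L_B}
\newcommand{\NB}{\mathcal N_B}
\newcommand{\GB}{\mathcal G_B}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathbf i}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Reconstructing the division rate of the adder model\\ with a single test function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does one have to solve a structured population equation in order to recover its division rate? For the incremental, or adder, model of bacterial growth, Doumic, Olivier and Robert expressed the division rate in terms of the steady size distribution. They solved the equation along its characteristics and then treated a deconvolution problem. We obtain their Fourier identity from one integration by parts against a bounded test function. The setting is theirs: the eigenproblem has a unique solution, the source term of an auxiliary dilation equation lies in a weighted $L^2$ space, and a weighted size distribution is integrable. Their conditions on the denominators and on the division rate near zero are not needed, and the inverse Fourier transforms always exist as limits of Fej\'er means.
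\end{abstract}

\section*{Introduction}

In many bacteria, division is well predicted by the size that a cell has added since its birth~\cite{Jun}. A snapshot of a population shows sizes but not increments, so the variable which governs division is hidden. Doumic, Olivier and Robert~\cite[Proposition~1]{DOR} showed that the division rate can nevertheless be written explicitly in terms of the steady size distribution. An adapted version of their formula appears in the survey~\cite[Proposition~4.10]{DH}. The corresponding question for a size-dependent rate had been treated in~\cite{PZ,DPZ}.

The proof in~\cite{DOR} first recovers the size distribution of dividing cells from a dilation equation, using a result that~\cite{DPZ} proves with the Lax--Milgram theorem. It then computes the steady state along the characteristics, integrates it, and recognises a convolution with the survival function. This convolution is solved in Fourier variables, and the density of the increments is deduced from the survival function after accounting for a jump at the origin.

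In this article the steady state is never computed. We observe that the integrand of the observed Fourier transform is an \emph{exact derivative} along the direction of growth, with an explicit primitive. Integrating it gives the Fourier transform of the increment density at once. The dilation equation is handled by a geometric series and a scaling argument. Beyond basic integration theory we use only two textbook theorems, both in the final inversion, and no result of~\cite{DOR} or~\cite{DPZ}.

\subsection*{The incremental model and its steady state}

A cell of size $x$, born with size $x-a$, grows at speed $g(x)$ and splits into two equal halves at rate $g(x)B(a)$. Throughout, $g$ is positive and continuous on $(0,\infty)$, and $B\ge0$ is locally integrable on $[0,\infty)$ with $\int_0^\infty B=\infty$. The increment at division then has survival function and probability density
\[
S_B(a)=e^{-\int_0^aB(s)\,ds}=\int_a^\infty f_B(s)\,ds,\qquad f_B=BS_B .
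\]
Write $D=\partial_a+\partial_x$ and $\Omega=\{0<a<x\}$. Steady exponential growth is described by a solution $(\lambda,U_B,\phi_B)$ of the following eigenproblem on $\Omega$:
\begin{gather}
\lambda U_B+D(gU_B)+gBU_B=0,\label{eq:U}\\
g(x)U_B(0,x)=4L(2x),\qquad L(x):=\int_0^x g(x)B(a)U_B(a,x)\,da,\label{eq:bord}\\
\lambda\phi_B-gD\phi_B+gB\phi_B=2gB\,\phi_B(0,x/2),\label{eq:phi}\\
\lambda>0,\qquad U_B\ge0,\qquad \phi_B\ge0,\qquad \iint U_B=\iint U_B\phi_B=1.\label{eq:norm}
\end{gather}
Here $L$ is the unnormalised size distribution of dividing cells. In~\cite{DOR} the problem is posed on the whole quadrant with no inflow at $x=0$, which amounts to $U_B=0$ for $a>x$. For the existence of $U_B$ when $g(x)=x$, see~\cite{GM}.

Solutions are understood in the usual sense for a transport equation. The terms of~\eqref{eq:U} are integrable on bounded sets, and therefore so is $L$. Whenever we write $Dv$, the function $a\mapsto v(a,y+a)$ is locally absolutely continuous on $[0,\infty)$ for almost every $y>0$, and $Dv$ is its derivative. Integration by parts takes the form
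\begin{equation}\label{eq:ipp}
v,\ Dv\in L^1(\Omega)\quad\Longrightarrow\quad v(0,\cdot)\in L^1(0,\infty)\quad\text{and}\quad \iint_\Omega Dv\,da\,dx=-\int_0^\infty v(0,x)\,dx .
\end{equation}
Indeed, by Fubini's theorem $v$ is in $W^{1,1}(0,\infty)$ on almost every diagonal, so that $v(0,y)=-\int_0^\infty Dv(a,y+a)\,da$.

\subsection*{Formulation of the inverse problem}

Only the marginal $U_{B,x}(x)=\int_0^xU_B(a,x)\,da$ is observed, and the question is the following.
\begin{center}
\fbox{How can $B$ be computed from $\lambda$, $g$ and $U_{B,x}$?}
\end{center}
Section~\ref{sec:rec} states and proves the reconstruction formula, and Section~\ref{sec:disc} compares the two proofs. The Appendix deals with a borderline case which the statement in~\cite{DOR} allows but the proof there does not treat.

\section{Reconstruction formula by duality}\label{sec:rec}

We begin by recovering $L$ from the data. Set $F=\lambda U_{B,x}+(gU_{B,x})'$, and consider the dilation equation
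\begin{equation}\label{eq:dil}
4\LB(2x)-\LB(x)=F(x),\qquad x>0 .
\end{equation}

\begin{lemma}\label{lem:L}
Let $U_B\geq 0$ be an integrable solution of \eqref{eq:U}--\eqref{eq:bord}, with $F\in L^2(x^pdx)$ for some $p\in[0,\infty)\setminus\{3\}$. Then \eqref{eq:dil} has exactly one solution $\LB\in L^2(x^pdx)$. If $p<3$, or if $\int_0^\infty xL(x)\,dx<\infty$, then $\LB=L$.
\end{lemma}

\begin{proof}
The operator $Th=4h(2\,\cdot)$ is $2^{(3-p)/2}$ times a unitary operator of $L^2(x^pdx)$. Hence $T-\mathrm{Id}$ is invertible, by a geometric series in $T$ or in $T^{-1}$.

Formula~\eqref{eq:ipp} with $v=\varphi(x)gU_B$ and $\varphi\in C_c^\infty(0,\infty)$ shows that $L$ also solves~\eqref{eq:dil}. Thus $H=L-\LB$ satisfies $TH=H$. Put $I_R(h)=\int_R^{2R}x|h(x)|\,dx$. A change of variables and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:I}
I_R(Th)=I_{2R}(h),\qquad I_R(\LB)\le CR^{(3-p)/2}.
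\end{equation}
So $I_{2^k}(H)$ does not depend on $k\in\mathbb Z$. But $I_R(L)$ and $I_R(\LB)$ both tend to zero, as $R\to0$ if $p<3$, and as $R\to\infty$ if $p>3$ and $\int xL<\infty$. Therefore $H=0$.
\end{proof}

Let $G$ be a primitive of $1/g$. As in~\cite{DOR}, we define from the data
\[
\NB(x)=g(x)e^{\lambda G(x)}U_{B,x}(x),\qquad \GB(x)=4e^{\lambda G(x)}\LB(2x).
\]
Functions on $(0,\infty)$ are extended by zero, and $h^*(\xi)=\int h(x)e^{\ii x\xi}dx$. Since $\NB\ge0$, the requirement in~\cite{DOR} that this integral be well defined for $\NB$ means that $\NB\in L^1$. Integrals in $\xi$ are taken in Fej\'er's sense,
\[
\int_{-\infty}^{+\infty}k(\xi)\,d\xi=\lim_{R\to\infty}\int_{-R}^R\Big(1-\frac{|\xi|}R\Big)k(\xi)\,d\xi .
\]

\begin{prop}\label{prop:rec}
Assume that \eqref{eq:U}--\eqref{eq:norm} has a unique solution, that $F\in L^2(x^pdx)$ for some $p\in[0,\infty)\setminus\{3\}$, and that $\NB\in L^1$. Let $\LB$ be the solution of~\eqref{eq:dil} in $L^2(x^pdx)$. Then $\GB\in L^1$, its transform $\GB^*$ is nonzero almost everywhere, and
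\begin{equation}\label{eq:B}
B(a)=\frac{f_B(a)}{S_B(a)}
=\frac{\displaystyle\int_{-\infty}^{+\infty}\Big(1+\ii\xi\frac{\NB^*(\xi)}{\GB^*(\xi)}\Big)e^{-\ii a\xi}\,d\xi}
{\displaystyle\int_a^{+\infty}\bigg(\int_{-\infty}^{+\infty}\Big(1+\ii\xi\frac{\NB^*(\xi)}{\GB^*(\xi)}\Big)e^{-\ii s\xi}\,d\xi\bigg)ds}
\end{equation}
for almost every $a\ge0$, including every point at which $f_B$ is continuous. The denominator is positive for all $a\geq0$.
\end{prop}

\begin{corollary}\label{cor}
If in addition $g(x)=\tau x$, then $\lambda=\tau$. With $G(x)=\tau^{-1}\ln x$, this gives $\NB(x)=\tau x^2U_{B,x}(x)$ and $\GB(x)=4x\LB(2x)$.
\end{corollary}

\begin{remark}
Fej\'er's integral equals the ordinary one whenever the latter converges, absolutely or as a principal value. For a square integrable function it gives the $L^2$ inverse transform almost everywhere. Proposition~\ref{prop:rec} thus contains \cite[Proposition~1]{DOR} under each of these readings of the inverse transforms.
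\end{remark}

The two textbook theorems that we use are the following.
\begin{itemize}
\item[(a)] A bounded holomorphic function on a disc or a half-plane, not identically zero, has nonzero boundary values almost everywhere \cite[Theorem~17.18]{Rudin}.
\item[(b)] If $h\in L^1(\mathbb R)$, then $\int_{-\infty}^{+\infty}h^*(\xi)e^{-\ii a\xi}d\xi=2\pi h(a)$ in Fej\'er's sense, for almost every $a$ and at every point of continuity of $h$ \cite[Chapter~I]{Titch}.
\end{itemize}
Theorem (a) serves only to remove the assumption, made in~\cite{DOR}, that $\GB^*$ does not vanish.

\begin{proof}[Proof of Proposition~\ref{prop:rec}]
We have $\LB=L$ by Lemma~\ref{lem:L}, unless $p>3$ and $\int xL=\infty$. The Appendix excludes this possibility.

\medskip\noindent\emph{First step. An exact derivative.}
By \eqref{eq:U}--\eqref{eq:bord}, the nonnegative function $w=ge^{\lambda G}U_B$ satisfies
\[
Dw=-Bw,\qquad w(0,x)=\GB(x),\qquad \int_0^xw(a,x)\,da=\NB(x).
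\]
In particular $w\in L^1(\Omega)$. Fix $\xi\in\mathbb R$. Our test function is the mean change of $e^{\ii\xi x}$ between the present state of a cell and its division:
\[
\theta(a,x)=\frac1{S_B(a)}\int_a^\infty\big(e^{\ii\xi(x-a+s)}-e^{\ii\xi x}\big)f_B(s)\,ds .
\]
Clearly $|\theta|\le2$ and $\theta(0,x)=(f_B^*(\xi)-1)e^{\ii\xi x}$. The integrand vanishes at $s=a$ and $D(x-a)=0$, so $D(S_B\theta)=-\ii\xi e^{\ii\xi x}S_B$. In other words $D\theta-B\theta=-\ii\xi e^{\ii\xi x}$, and therefore
\[
D(w\theta)=-\ii\xi e^{\ii\xi x}\,w .
\]
Apply~\eqref{eq:ipp} to $v=w\theta$. Any $\xi$ with $f_B^*(\xi)\neq1$ shows that $\GB\in L^1$, and for every $\xi$ we get
\begin{equation}\label{eq:key}
\ii\xi\,\NB^*(\xi)=\big(f_B^*(\xi)-1\big)\,\GB^*(\xi).
\end{equation}

\noindent\emph{Second step. Inversion.}
As $\GB$ is integrable and supported in $[0,\infty)$, its transform extends continuously to a bounded holomorphic function on the upper half-plane. It is not identically zero, by~\eqref{eq:key} and because $\NB^*$ is continuous with $\NB^*(0)>0$. By (a) we may divide by it, so that $f_B^*=1+\ii\xi\NB^*/\GB^*$ almost everywhere. By (b), the numerator in~\eqref{eq:B} equals $2\pi f_B(a)$ at the stated points, and the denominator equals $2\pi S_B(a)>0$.
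\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $e^{\lambda G}=x^\beta$ with $\beta=\lambda/\tau$, so $\iint Bw=\int x^\beta L=2^{\beta-1}\int\GB$, which is finite and positive. Formula~\eqref{eq:ipp} with $v=w$ gives $\iint Bw=\int\GB$. Hence $\beta=1$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection*{Comparison with the original proof}

Our first step replaces the first three steps of the proof in~\cite{DOR}: the solution by characteristics, the reduction to a deconvolution, and its solution in Fourier variables. The transform of $S_B$ never appears. There is consequently no jump at the origin to treat, and we do not assume, as that proof does, that $f_B$ is continuous near $0$ with $f_B(0)=0$.

The formula itself and the weight $e^{\lambda G}$ are due to~\cite{DOR}, which also suggests complex analysis for studying the zeros of $\GB^*$. The two geometric series behind Lemma~\ref{lem:L} are written out in~\cite{DPZ}. Testing an equation against a conditional expectation is the classical idea behind Dynkin's formula, and duality is a standard tool for structured populations~\cite{Perthame}. Our contribution to the main argument is the choice of $\theta$, which is bounded for every $B$ and produces the whole of~\eqref{eq:key}.

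\subsection*{Scope of the method}

The first step uses the boundary condition only to name $w(0,\cdot)$. Identity~\eqref{eq:key} therefore holds for any rule of sharing size between the daughters, provided that $\NB\in L^1$ and that $\GB$ is replaced by $ge^{\lambda G}U_B(0,\cdot)$. On the other hand, we obtain no lower bound on $|\GB^*|$, and the estimation inequalities asked for in~\cite{DOR} are not addressed here.

\section{Appendix: the case $p>3$ without a moment assumption}

In~\cite[Lemma~1]{DOR}, the equality $\LB=L$ is inferred from the fact that both functions solve~\eqref{eq:dil}. This presupposes that $L\in L^2(x^pdx)$. For $p>3$ that property implies $\int xL<\infty$, so Lemma~\ref{lem:L} already covers every case reached by that argument. To obtain the statement with no such presupposition, we use the uniqueness of the eigentriplet among the solutions described in the Introduction. It is used nowhere else.

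\begin{lemma}\label{lem:app}
Under the assumptions of Proposition~\ref{prop:rec} with $p>3$, we have $\LB=L$, and hence $\int xL<\infty$.
\end{lemma}

The proof follows the ancestors of a cell. It rests on the classical fact that a bounded harmonic function of a time-reversed Markov chain turns one invariant measure into another.

\begin{proof}
Put $J=gBU_B$, $b=TL$ and $w=ge^{\lambda G}U_B$. Integrating $D(gU_B)\le-J$ and $D(aw)=w-ae^{\lambda G}J$ along the diagonals gives
\begin{equation}\label{eq:bounds}
\int_0^\infty J(a,y+a)\,da\le b(y)\quad\text{a.e.},\qquad \iint ae^{\lambda G}J\le\int\NB<\infty .
\end{equation}

\noindent\emph{First step. The ancestral chain.}
Given $Y_n=y$, draw $A_n\in(0,2y)$ with density $J(\cdot,2y)/L(2y)$, and set $Y_{n+1}=2Y_n-A_n$. If $L(2y)$ is zero or infinite, take $A_n=0$. Write $\E_y$ for the expectation given $Y_0=y$. For $\varphi\ge0$ we have $\int b(y)\E_y\varphi(Y_1)\,dy=2\iint\varphi(x-a)J$. Hence, by~\eqref{eq:bounds} and induction,
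\begin{equation}\label{eq:dom}
\int_0^\infty b(y)\,\E_y\varphi(Y_n)\,dy\le2^n\int_0^\infty b\varphi .
\end{equation}
The sequence $Z_n=2^{-n}Y_n$ decreases, by steps $2^{-n-1}A_n$, to a limit $Z\ge0$. Let $\chi(y)=\cos(2\pi\log_2y)$, with $\chi(0)=0$, and let $u(y)=\E_y\chi(Z)$. Since $\chi(2Z)=\chi(Z)$, the Markov property gives $u(y)=\E_yu(Y_1)$.

Consequently $(2+u(x-a))U_B$ satisfies~\eqref{eq:bord}. It also satisfies~\eqref{eq:U}, because the factor is constant on diagonals. It lies between $U_B$ and $3U_B$, so after normalising it and $\phi_B$ we obtain a solution of \eqref{eq:U}--\eqref{eq:norm}. By uniqueness, $u$ equals a constant $\kappa\in[-1,1]$ almost everywhere on $\{b>0\}$.

\medskip\noindent\emph{Second step. Large sizes.}
Let $Y_0=y\in[R,2R]$. Since $|\chi|\le1$, and $|\chi'|\le C/R$ on $[R/2,2R]$, we have
\[
y\,|\chi(y)-\chi(Z)|\le C\min(y-Z,\,R/2)\le C\sum_{n\ge0}2^{-n-1}A_n\mathbf 1_{\{R/2\le Z_n\le2R\}} .
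\]
For the last inequality, note that the sum equals $y-Z$ if $Z_n$ never falls below $R/2$, and exceeds $R/2$ otherwise. Take expectations, integrate against $b$ over $[R,2R]$ and use~\eqref{eq:dom}. With $\alpha(y)=\E_yA_0$, we obtain
\[
I_R\big((\chi-\kappa)b\big)\le\frac C2\sum_{n\ge0}\int_{2^{n-1}R}^{2^{n+1}R}\alpha b
\le C\int_{R/2}^\infty\alpha b=2C\iint_{\{x>R\}}aJ .
\]
The right-hand side tends to zero as $R\to\infty$, by~\eqref{eq:bounds} and because $G$ is increasing. By~\eqref{eq:I}, the left-hand side is $I_{2R}((\chi-\kappa)L)$. Thus $\widetilde H=(\chi-\kappa)(L-\LB)$ satisfies $T\widetilde H=\widetilde H$ and $I_R(\widetilde H)\to0$ as $R\to\infty$. As in Lemma~\ref{lem:L}, this forces $\widetilde H=0$. The set $\{\chi=\kappa\}$ is countable, so $L=\LB$.
\end{proof}

\begin{remark}
Some such argument is necessary, because \eqref{eq:U}--\eqref{eq:bord} and $F\in L^2(x^pdx)$ alone do not imply $L\in L^2(x^pdx)$. Take $B=1$, $\lambda=1/8$ and
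\[
M(x)=x^{-2}e^{-8/x},\qquad \frac{\lambda}{g(x)}=e^{4/x}-1+\frac2x-\frac8{x^2}>0 .
\]
Then $(Me^{x+\lambda G})'=4M(2x)e^{x+\lambda G}$. It follows that
\[
g(x)U_B(a,x)=4M(2x-2a)\,e^{-a-\lambda(G(x)-G(x-a))}
\]
defines a solution of \eqref{eq:U}--\eqref{eq:bord} of mass one, with $L=M$. Here $F=x^{-2}(e^{-4/x}-e^{-8/x})$ belongs to $L^2(x^4dx)$, whereas $L$ does not.
\end{remark}

\end{document}
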